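# A Short Proof for the Minimax Regret Newsvendor Model with Demand and Yield Randomness

Claude

*Autonomous unpublished manuscript*

We revisit the minimax regret newsvendor model in which the joint distribution of demand and yield lies in a type-$\infty$ Wasserstein ball, for a scaled maximum norm, around empirical data. The main theorem of Chen and Xie (2021) places an optimal order quantity in an explicit interval and reduces the worst-case regret there to the larger of two one-sided regrets. Its proof rests on a twelve-case solution of the worst-case yield problem. We give a short, self-contained proof that avoids this problem: by a bound on the marginal profit, moving an order to the nearest point of the interval lowers the profit in no scenario. If the yield range of at least one sample excludes zero, then the interval contains every optimal order, and an order is optimal exactly when its two one-sided regrets agree. For deterministic yield, the same argument recovers the sharper known reformulation and supplies a term missing from its optimality equation.

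*Key words:* newsvendor; yield randomness; minimax regret; type-$\infty$ Wasserstein distance; dominance

*History:* January 2027

---

## 1. Introduction

A newsvendor with an unreliable supplier orders before learning either the demand or the fraction of the order that will arrive. When the joint distribution of these quantities is known only to belong to an *ambiguity set*, the firm can maximize its worst-case expected profit, as in Scarf (1958). It can also follow Savage (1951) and minimize its worst-case *regret*, the expected profit lost against a benchmark order chosen with knowledge of the distribution.

For random demand alone, the regret criterion has been studied under moment information by Yue et al. (2006) and Perakis and Roels (2008), and under Wasserstein balls of finite order by Fiechtner and Blanchet (2025). Perakis and Roels (2008) split the regret according to whether the benchmark is above or below the order, and show that the two parts agree at the optimum. Chen and Xie (2021) add random yield and use a type-$\infty$ Wasserstein ball. Their theorem 1 confines both the order and the benchmark to an explicit interval, on which they run a golden section search.

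The only proof of that theorem known to us is the original one. It first finds the worst-case demand, and then tabulates the worst-case yield in twelve cases. From the table it derives formulas for the regret of small orders and of large orders, optimizes the benchmark in these formulas, and finally bounds the benchmark by a separate argument. The accompanying optimality condition needs a further case analysis based on the table.

In this paper, we compare order quantities *before* taking any worst case. The ingredients are classical. The marginal profit under proportional yield underlies the usual first-order condition (see *e.g.* Yano and Lee 1995, Käki et al. 2015), and discarding dominated decisions is a basic device of decision theory (Wald 1950). The closest precedent is the proof of theorem 2 in Chen and Xie (2021), which uses the monotonicity of two extreme expected profit functions when the yield is deterministic. Our contributions are as follows.

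1. We prove theorem 1 in Chen and Xie (2021) from one pair of slope bounds, which restricts the order and the benchmark simultaneously. No table of worst-case yields is needed.
2. When the yield range of at least one sample excludes zero, we prove their optimality condition in a few lines and show that it is also sufficient. Without this hypothesis, the condition can fail.
3. For deterministic yield, we obtain the reformulation in their theorem 2 by the same argument, together with a corrected optimality equation.

**Notations.** We write $[N]\triangleq\{1,\dots,N\}$ and $a^+\triangleq\max\{a,0\}$. A prime denotes a right derivative. Order quantities are nonnegative. Results of Chen and Xie (2021) are numbered as in their manuscript of June 23, 2021. All proofs are in Appendix A.

## 2. Model, Ambiguity Set, and Regret Criterion

In this section, we recall the model and rewrite its objective in terms of scenarios.

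### 2.1. Profit and Marginal Profit

Let $p>c>0$ be the unit price and the unit cost. With yield rate $u\in[0,1]$ and demand $v\ge0$, an order $x$ earns

$$\Pi(x,u,v)=(p-c)ux-p(ux-v)^+\le(p-c)v.$$

This function is concave and piecewise affine in $x$. Its right derivative at $t$ is

$$\pi(t,u,v)=\begin{cases}(p-c)u&\text{if } ut<v,\\ -cu&\text{if } ut\ge v.\end{cases}\tag{1}$$

The gain from replacing $x$ with a benchmark $y$ is therefore

$$\Lambda(x,y,u,v)\triangleq\Pi(y,u,v)-\Pi(x,u,v)=\int_x^y\pi(t,u,v)\,\mathrm dt.\tag{2}$$

### 2.2. Type-$\infty$ Wasserstein Ball

Consider samples $(\hat u_i,\hat v_i)$, $i\in[N]$, in a support set $[\underline u,\bar u]\times[\underline v,\bar v]\subseteq[0,1]\times\mathbb R_+$. We take $\bar u>0$, since otherwise all profits vanish. Given a radius $\theta>0$ and a scaling factor $\kappa>0$, put

$$\mathcal U_i=[\underline u_i,\bar u_i]\triangleq[\hat u_i-\theta/\kappa,\hat u_i+\theta/\kappa]\cap[\underline u,\bar u],\qquad \mathcal V_i=[\underline v_i,\bar v_i]\triangleq[\hat v_i-\theta,\hat v_i+\theta]\cap[\underline v,\bar v].$$

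For the norm $\max\{\kappa|u|,|v|\}$, the type-$\infty$ Wasserstein ball of radius $\theta$ around the empirical distribution consists of the mixtures $\frac1N\sum_{i\in[N]}\mathbb P_i$ with $\mathbb P_i$ supported on $\mathcal U_i\times\mathcal V_i$ (Bertsimas et al. 2023). This description only motivates the model below. Our results hold for arbitrary nonempty compact intervals $\mathcal U_i\subseteq[0,1]$ and $\mathcal V_i\subseteq\mathbb R_+$ with $\bar u_i>0$.

### 2.3. Minimax Regret Criterion

The minimax regret model, which is problem (5) in Chen and Xie (2021), is

$$\min_{x\ge0}\gamma(x),\qquad \gamma(x)\triangleq\sup_{y\ge0}\frac1N\sum_{i\in[N]}\max_{(u,v)\in\mathcal U_i\times\mathcal V_i}\Lambda(x,y,u,v).\tag{3}$$

A *scenario* is a point $s=(u_i,v_i)_{i\in[N]}$ of $\mathcal S\triangleq\prod_{i\in[N]}(\mathcal U_i\times\mathcal V_i)$, and its average profit is $f_s(x)\triangleq\frac1N\sum_{i\in[N]}\Pi(x,u_i,v_i)$. The $N$ maxima in (3) are taken independently, so

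$$\gamma(x)=\sup_{y\ge0}\max_{s\in\mathcal S}\{f_s(y)-f_s(x)\}.\tag{4}$$

The functions $f_s$ are concave and $p$-Lipschitz, vanish at zero, and are uniformly bounded above. Hence $\gamma$ is finite, nonnegative, and $p$-Lipschitz.

## 3. Minimax Regret Model with Random Demand and Random Yield

### 3.1. Optimal Interval and Reformulation

Define

$$\mathcal N\triangleq\{i\in[N]:\underline u_i>0\},\qquad L\triangleq\sum_{i\in\mathcal N}\underline u_i,\qquad M\triangleq\sum_{i\in[N]\setminus\mathcal N}\bar v_i.$$

The interval of Chen and Xie (2021) has the endpoints<sup>1</sup>

$$\underline x\triangleq\min_{i\in[N]}\frac{\underline v_i}{\bar u_i}\qquad\text{and}\qquad \bar x\triangleq\max\left\{\max_{i\in\mathcal N}\frac{\bar v_i}{\underline u_i},\ \frac{(p-c)M}{cL}\right\},\tag{5}$$

with $\bar x=+\infty$ if $\mathcal N=\emptyset$. Clearly $0\le\underline x\le\bar x$. We write $\mathcal X\triangleq\{x\in\mathbb R:\underline x\le x\le\bar x\}$.

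We start with bounds on the marginal profit outside $\mathcal X$. The key observation is that an extra unit ordered at level $t>0$ can be profitable only if $u<v/t$. It therefore earns at most $(p-c)v/t$, whatever the yield.

**LEMMA 1.** *Every scenario $s\in\mathcal S$ satisfies*

$$Nf_s'(t)\ge(p-c)L\quad\text{if } 0\le t<\underline x,\qquad\quad Nf_s'(t)\le\frac{(p-c)M}{t}-cL<0\quad\text{if } t>\bar x.$$

Since these bounds do not depend on the scenario, neither the firm nor the benchmark gains by leaving $\mathcal X$. For $x\in\mathcal X$, define the regrets of underordering and of overordering by

$$\bar\gamma(x)\triangleq\sup_{y\in\mathcal X,\,y\ge x}\frac1N\sum_{i\in[N]}\max_{u\in\mathcal U_i}\Lambda(x,y,u,\bar v_i),\qquad \underline\gamma(x)\triangleq\sup_{y\in\mathcal X,\,y\le x}\frac1N\sum_{i\in[N]}\max_{u\in\mathcal U_i}\Lambda(x,y,u,\underline v_i).$$

Both suprema are attained when $\bar x$ is finite. We can now state the main result, which is theorem 1 in Chen and Xie (2021).

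**THEOREM 1.** *Model (3) has an optimal order quantity in $\mathcal X$, and if $\mathcal N\ne\emptyset$, then all its optimal order quantities lie in $\mathcal X$. Moreover, $\gamma=\max\{\bar\gamma,\underline\gamma\}$ on $\mathcal X$. Thus model (3) is equivalent to*

$$\min_{x\in\mathcal X}\max\{\bar\gamma(x),\underline\gamma(x)\}.\tag{6}$$

<sup>1</sup> In our copy of their paper, the denominator of $\underline x$ reads $\underline u_i$ in theorem 1 and $\bar u_i$ in the proof of proposition 2. The latter must be intended. For $N=1$, $p=2$, $c=1$, $\mathcal U_1=[1/2,1]$, and $\mathcal V_1=[4,5]$, we have $\gamma(x)=\max\{5-x/2,\,x-4\}$, whose minimizer $6$ is below $\underline v_1/\underline u_1=8$.

### 3.2. Optimality Condition

Proposition 1 in Chen and Xie (2021) extends the balance condition of Perakis and Roels (2008) to random yield. We obtain it, with its converse, from the concavity of $f_s$. One scenario rules out all smaller orders and another rules out all larger ones. Zachary (2016, propositions 1 and 2) uses this idea for finitely many scenarios.

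**PROPOSITION 1.** *Suppose that $\mathcal N\ne\emptyset$. An order quantity $x\in\mathcal X$ is optimal in model (3) if and only if $\bar\gamma(x)=\underline\gamma(x)$. If the optimal value is positive, then the optimal order quantity is unique.*

**REMARK 1.** Chen and Xie (2021) do not single out the case $\mathcal N=\emptyset$, but the hypothesis $\mathcal N\ne\emptyset$ cannot be dropped in either place where we use it. If $\mathcal N=\emptyset$, the proof of Theorem 1 shows that every order in $[0,\underline x]$ is optimal, with regret $(p-c)M/N$. If also $\underline x>0$, then some optimal orders lie outside $\mathcal X$, and the optimal order $\underline x$ has $\underline\gamma(\underline x)=0<\bar\gamma(\underline x)$. $\diamond$

## 4. Special Case of Minimax Regret Model: Only Demand Randomness

Suppose that $\mathcal U_i=\{1\}$ for all $i\in[N]$. Let $\underline f$ and $\bar f$ be the average profits in the scenarios $(1,\underline v_i)_{i\in[N]}$ and $(1,\bar v_i)_{i\in[N]}$, respectively. Since (1) is nondecreasing in $v$, we have

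$$\underline f'\le f_s'\le\bar f'\qquad\forall s\in\mathcal S.\tag{7}$$

Let $\underline x^*\le\bar x^*$ be maximizers of $\underline f$ and $\bar f$, respectively. By (7), the smallest maximizers are so ordered. Using (7) in place of Lemma 1 gives the next result.

**THEOREM 2.** *If $\mathcal U_i=\{1\}$ for all $i\in[N]$, then*

$$\gamma(x)=\max\{\bar f(\bar x^*)-\bar f(x),\ \underline f(\underline x^*)-\underline f(x)\}\qquad\forall x\in[\underline x^*,\bar x^*].\tag{8}$$

*Model (3) has an optimal order quantity $x_{\mathrm R}^*$ in this interval that satisfies*

$$\sum_{i\in[N]}(x_{\mathrm R}^*-\underline v_i)^+-\sum_{i\in[N]}(x_{\mathrm R}^*-\bar v_i)^+=\frac{(p-c)N}{p}(\bar x^*-\underline x^*)+\Delta,\tag{9}$$

*where $\Delta\triangleq\sum_{i\in[N]}(\underline x^*-\underline v_i)^+-\sum_{i\in[N]}(\bar x^*-\bar v_i)^+$.*

**REMARK 2.** This is theorem 2 in Chen and Xie (2021), except that their equation (12) omits $\Delta$. The term vanishes if the support truncates no $\mathcal V_i$ and $\bar x^*=\underline x^*+2\theta$, but it is needed in general. Take $p=4$, $c=1$, $\theta=1$, demand support $[0,2]$, and samples $0$ and $1$. Then $\mathcal V_1=[0,1]$, $\mathcal V_2=[0,2]$, $\underline x^*=0$, and $\bar x^*=2$. Both terms in (8) equal $1$ at $x=1$, the unique optimal order. There, equation (9) reads $2=3+\Delta$, with $\Delta=-1$. $\diamond$

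## 5. Conclusion

The interval and the reformulation of Chen and Xie (2021) follow from two properties of the marginal profit: its sample average has a known sign outside the interval, and it is monotone in demand. When the interval is bounded, concavity then gives the optimality condition. Their table of worst-case yields remains useful for evaluating the regret of a given order, but these structural results do not depend on it.

## Appendix A. Proofs

*Proof of Lemma 1.* We bound the terms of $Nf_s'(t)=\sum_{i\in[N]}\pi(t,u_i,v_i)$ using (1).

If $0\le t<\underline x$, then $u_it\le\bar u_it<\underline v_i\le v_i$ for every $i$. The sum thus equals $(p-c)\sum_{i\in[N]}u_i\ge(p-c)L$.

Now let $t>\bar x$, so that $t>0$ and $L>0$. For $i\in\mathcal N$ we have $u_it\ge\underline u_it>\bar v_i\ge v_i$, so the $i$th term is $-cu_i\le-c\underline u_i$. For $i\notin\mathcal N$, the $i$th term is either nonpositive or equal to $(p-c)u_i$ with $u_i<v_i/t$, so it is at most $(p-c)\bar v_i/t$. The sum is therefore at most $(p-c)M/t-cL$, which is negative by (5). $\square$

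*Proof of Theorem 1.* We restrict both decisions to $\mathcal X$, eliminate the demand, and check that the minimum is attained.

*Step 1.* For $z\ge0$, let $z^\circ$ be the point of $\mathcal X$ nearest to $z$. Integrating the bounds of Lemma 1 between $z$ and $z^\circ$ gives

$$f_s(z^\circ)\ge f_s(z)+\varepsilon(z)\qquad\forall s\in\mathcal S,\tag{10}$$

where $\varepsilon(z)\ge0$ does not depend on $s$, and $\varepsilon(z)>0$ if $z\notin\mathcal X$ and $\mathcal N\ne\emptyset$.

Taking $z=y$ shows that the supremum in (4), and hence in (3), may be restricted to $y\in\mathcal X$. Taking $z=x$ gives $\gamma(x)\ge\gamma(x^\circ)+\varepsilon(x)$. So $\gamma$ has the same infimum on $\mathcal X$ as on $\mathbb R_+$, and if $\mathcal N\ne\emptyset$, then no order outside $\mathcal X$ is optimal.

*Step 2.* The function (1) is nondecreasing in $v$. By (2), the maximum of $\Lambda(x,y,u,\cdot)$ over $\mathcal V_i$ is thus attained at $\bar v_i$ if $y\ge x$ and at $\underline v_i$ if $y\le x$. (This reproves lemma 1 in Chen and Xie 2021.) For $x\in\mathcal X$, splitting the supremum over $y\in\mathcal X$ at $y=x$ now gives $\gamma(x)=\max\{\bar\gamma(x),\underline\gamma(x)\}$.

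*Step 3.* If $\mathcal N\ne\emptyset$, then $\mathcal X$ is compact and the continuous function $\gamma$ attains its minimum there.

If $\mathcal N=\emptyset$, fix $x\ge0$. For all large $y$, the point $s=(\bar v_i/y,\bar v_i)_{i\in[N]}$ belongs to $\mathcal S$ and satisfies $f_s(y)-f_s(x)=(1-x/y)(p-c)M/N$. Letting $y\to\infty$ gives $\gamma(x)\ge(p-c)M/N$. Equality holds for $x\in[0,\underline x]$, because then $f_s(x)\ge0$ and $f_s(y)\le(p-c)M/N$ for all $s$ and $y$. In particular, $\underline x$ is optimal. $\square$

*Proof of Proposition 1.* By Step 2 above, for $x\in\mathcal X$ we have

$$\bar\gamma(x)=\max_{s\in\mathcal S,\,y\in\mathcal X}\{f_s(\max\{x,y\})-f_s(x)\},\qquad \underline\gamma(x)=\max_{s\in\mathcal S,\,y\in\mathcal X}\{f_s(\min\{x,y\})-f_s(x)\},$$

where the maxima exist by compactness. Both functions are nonnegative and Lipschitz, and $\underline\gamma(\underline x)=\bar\gamma(\bar x)=0$. They therefore agree somewhere in $\mathcal X$. Let $x_0$ be any point of agreement, and let $r=\gamma(x_0)$ be the common value.

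If $r=0$, then $x_0$ is optimal, and both one-sided regrets vanish at every optimal order.

If $r>0$, choose $s\in\mathcal S$ and $y>x_0$ with $f_s(y)-f_s(x_0)=\bar\gamma(x_0)=r$. Since $f_s$ is concave and $f_s(y)>f_s(x_0)$, every $x<x_0$ has $f_s(x)<f_s(x_0)$. Hence $\gamma(x)\ge f_s(y)-f_s(x)>r$. The symmetric argument with $\underline\gamma(x_0)=r$ gives $\gamma(x)>r$ for every $x>x_0$. So $x_0$ is the unique optimal order.

In both cases, $x_0$ is optimal and every optimal order is a point of agreement. $\square$

*Proof of Theorem 2.* By concavity, $\underline f'\ge0$ to the left of $\underline x^*$ and $\bar f'\le0$ to the right of $\bar x^*$. In view of (7), inequality (10) holds with $\varepsilon=0$ and with $[\underline x^*,\bar x^*]$ in place of $\mathcal X$. Steps 1 and 2 in the proof of Theorem 1 then show that $\gamma$ has the same infimum on this interval as on $\mathbb R_+$, and that on this interval

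$$\gamma(x)=\max\Big\{\max_{x\le y\le\bar x^*}\bar f(y)-\bar f(x),\ \max_{\underline x^*\le y\le x}\underline f(y)-\underline f(x)\Big\}.$$

This is (8), by the choice of $\bar x^*$ and $\underline x^*$.

On $[\underline x^*,\bar x^*]$, the first term in (8) is nonincreasing and vanishes at $\bar x^*$, while the second is nondecreasing and vanishes at $\underline x^*$. By continuity they agree at some $x_{\mathrm R}^*$, and by monotonicity this point minimizes their maximum. Substituting $\Pi(x,1,v)=(p-c)x-p(x-v)^+$ into the equality of the two terms and multiplying by $N/p$ gives (9). $\square$
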